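# Estimating True Beliefs under Social Pressure with Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** People adjust what they say to what they have heard, so public statements can hide private beliefs. In the Interacting Pólya Urn model of this effect, Jadbabaie et al. [1] found that their estimator of the inherent beliefs fails at consensus. Tang et al. [2] then proved that maximum likelihood recovers the beliefs on every network. Both works assume that agents never forget. We let a declaration of age $u$ carry an arbitrary nonincreasing weight $K(u)$, and show that there are three regimes. If $K$ is not summable, beliefs can be recovered on every network. If $K$ is summable and $\liminf_t\sum_u\min(u,t)K(u)/\log t=0$, dissent ends forever on every network, and no estimator beats a coin toss in the worst case. For all remaining kernels, on undirected networks with sufficiently large and comparable degrees, recovery succeeds on one side of the spectral threshold for consensus and is impossible on the other. For $K(u)=u^{-\alpha}$, the transitions occur at $\alpha=1$ and $\alpha=2$. The main tool is a survival theorem for oriented long-range percolation with an arbitrary monotone kernel.

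## I. Introduction

Forecasts of votes and purchases often rest on what people say in public. These statements are shaped by a wish to conform, and each conforming statement adds to the pressure on everyone else. A basic question is whether this feedback only slows an observer down or destroys the information that the observer needs.

In this work, we study the question in the *Interacting Pólya Urn model* [1]. Each agent on a network has a hidden *inherent belief*, $0$ or $1$, and a hidden *bias parameter* measuring its strength. At every step she makes a random public declaration, influenced by her bias and by her neighbors' earlier declarations. In the original model, a remark made years ago counts as much as one made yesterday. Human memory fades, and experiments on it are often well fitted by power laws [4]. We therefore let the weight of a declaration decrease with its age, and determine which ways of forgetting leave the beliefs recoverable.

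### A. Background Literature

Jadbabaie, Makur, Mossel and Salhab [1] introduced the model and analyzed it on the complete graph. Their aggregate estimator works unless a large majority drives the network to consensus. Tang, Adler, Ajorlou and Jadbabaie gave a spectral condition for consensus on undirected networks [3], and proved that maximum likelihood is consistent even under consensus [2]. Their proof uses the fact that each opinion keeps a share of order at least $1/t$ in every agent's memory. They observe that reweighting the past may destroy this bound, and they name time-discounting as a direction for future work.

Urn networks with finite memory are studied in [5], [6], and linear reinforced networks with general step sizes in [7]. These works concern the limiting behavior of the dynamics.

Our analysis leads to long-range percolation on the time axis, where the exponent $2$ is known to be critical [8]–[10]. Marchetti, Sidoravicius and Vares [11] proved that *oriented* percolation occurs in the inverse-square case. For undirected weighted graphs, Hartarsky, Severo and Teixeira [12] derive percolation from isoperimetry; see also [13] on the onset of order in Ising chains. Undirected results do not apply here, because influence only travels forward in time.

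### B. Contributions

Let $K(u)$ be the weight of a declaration of age $u$, and let $m_K(t)=\sum_u\min(u,t)K(u)$. We measure recoverability by the smallest possible probability of misjudging an agent's belief from the entire infinite history, in the worst case over the strength of her bias. Our main result, Theorem 4, gives the following classification.

| Memory | Condition on $K$ | $K(u)=u^{-\alpha}$ | Worst-case error |
|---|---|---|---|
| long | not summable | $0\le\alpha\le1$ | $0$ on every network |
| intermediate | summable, $\liminf \frac{m_K(t)}{\log t}>0$ | $1<\alpha\le2$ | tends to $0$ without consensus, and to $1/2$ with it |
| short | summable, $\liminf \frac{m_K(t)}{\log t}=0$ | $\alpha>2$ | $1/2$ on every network |

The consistency theorem of [2] is the case $K\equiv1$. The last row contains every exponential discount and every finite window, so arbitrarily mild exponential discounting reverses that theorem.

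In the middle row, consensus refers to the spectral condition of [3], and the limits are along undirected networks with comparable degrees tending to infinity. The positive half does not depend on the number $n$ of agents. The negative half holds for degrees at least $n^{1/3+\varepsilon}$, and for sparser networks under an eigenvector condition. Thus the consensus barrier met by the particular estimator of [1] is, in this regime, a barrier for all estimators.

To cover every kernel, we prove that oriented percolation with a nonincreasing kernel $J$ survives whenever $m_J(t)$ is at least a large absolute constant times $\log(t+1)$ (Theorem 3). This allows kernels that fall far below $u^{-2}$ over long ranges, which comparison with [11] cannot reach.

## II. Model Description

### A. Graph Notation

A *network* on agents $1,\dots,n$ is an irreducible row-stochastic matrix $W=(w_{ij})$. Agent $j$ is a neighbor of $i$ if $w_{ij}>0$, and $w_*$ is the smallest positive entry of $W$. The network is *undirected* if $w_{ij}=a_{ij}/d_i$, where $a_{ij}=a_{ji}\ge0$ and $d_i=\sum_ja_{ij}$.

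For $N\ge2$, a network is *$(N,\Delta)$-balanced* if it is undirected, $w_{ij}\le1/N$ for all $i,j$, and $\max_id_i\le\Delta\min_id_i$. Any connected unweighted graph with degrees in $[N,\Delta N]$ is an example. We write $\mathbb I\{\cdot\}$ for an indicator.

### B. Inherent Beliefs, Declared Opinions and Memory

Fix $B>1$ and $\kappa\in(0,1/2]$. Agent $i$ has a bias parameter $\gamma_i\in[1/B,B]$. If $\gamma_i\ne1$, her inherent belief is $\phi_i=\mathbb I\{\gamma_i>1\}$. She has an initial value $\psi_{i,1}\in[\kappa,1-\kappa]$, and declares $\psi_{i,t}\in\{0,1\}$ at each time $t\ge2$.

A *memory kernel* is a nonincreasing function $K:\{1,2,\dots\}\to[0,\infty)$ with $K(2)>0$. The last condition only rules out periodic behavior. With $\Sigma(t)=\sum_{u\le t}K(u)$, the social environment of agent $i$ is
$$\mu_i(t)=\frac1{\Sigma(t)}\sum_{s=1}^tK(t+1-s)\sum_jw_{ij}\psi_{j,s}.\tag{1}$$
Given the history $\mathcal H_t$, the next declarations are independent, and
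$$\mathbb P[\psi_{i,t+1}=1\mid\mathcal H_t]=f(\mu_i(t),\gamma_i),\qquad f(\mu,g)=\frac{g\mu}{g\mu+1-\mu}.\tag{2}$$
For $K\equiv1$ this is the model of [2]. For $g\in[1/B,B]$ and $a\in\{0,1\}$,
$$|\mu-a|/B\le|f(\mu,g)-a|\le B|\mu-a|.\tag{3}$$

For any summable nonnegative sequence $J$, put $\bar J(u)=\sum_{l\ge u}J(l)$ and
$$m_J(t)=\sum_{u=1}^t\bar J(u)=\sum_{u\ge1}\min(u,t)J(u).$$
Scaling $K$ does not change (1), so we normalize a summable $K$ to have sum $1$.

**Definition 1.** Memory is *long* if $K$ is not summable. For summable $K$, memory is *short* if $\liminf_tm_K(t)/\log t=0$, and *intermediate* otherwise.

### C. Consensus and Lock-In

Let $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$, and let $\lambda_0$ and $\lambda_1$ be the spectral radii of $\Gamma W$ and $\Gamma^{-1}W$. In [3], the condition for consensus on opinion $a$ under perfect memory is $\lambda_a\le1$. Consensus there means that dissent becomes rare. We need a stronger notion, in which it stops.

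**Definition 2.** *Lock-in on $a$* is the event $\mathcal L_a$ that, from some time on, every agent declares $a$ at every step. We write $\mathcal L=\mathcal L_0\cup\mathcal L_1$.

### D. Intuition for the Three Regimes

Under long memory, the initial values alone keep both opinions alive. Under summable memory, dissent has to renew itself. Suppose about $N$ agents have dissented for $t$ steps and then fall silent. The total future weight of what they said is about $Nm_K(t)$, so the silence lasts forever with probability roughly $e^{-cNm_K(t)}$. These probabilities are summable in $t$ for large $N$ exactly when memory is intermediate. The difficulty is to show that temporary silences, which occur at all scales, cannot wear dissent down in some cheaper way.

### E. Organization of Results

Section III shows that lock-in is the only obstacle to estimation. Section IV treats short memory. Section V proves the percolation theorem, and Section VI applies it to networks without consensus. Section VII treats consensus and combines the results.

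## III. Estimators for Inherent Beliefs and Bias Parameters

### A. Definition of Estimators

We use the estimators of [2], with $\mu_i$ given by (1). The derivative of agent $i$'s log-likelihood with respect to $\log g$, at a candidate bias $g>0$, is
$$\Theta_i(g,t)=\sum_{s=1}^{t-1}\big(\psi_{i,s+1}-f(\mu_i(s),g)\big).$$
The maximum likelihood estimator $\widehat\gamma_i(t)$ is the zero of $\Theta_i(\cdot,t)$, and we set it to $1$ if there is no unique zero. The belief estimator is $\widehat\phi_i(t)=\mathbb I\{\Theta_i(1,t)>0\}$.

Let $\mathbb P^{i,g}$ be the law of the history when $\gamma_i$ is replaced by $g$.

**Definition 3.** The *worst-case error* for agent $i$ is
$$\mathcal R_i=\inf_{\widehat\phi}\ \sup_{g\in[1/B,B]\setminus\{1\}}\mathbb P^{i,g}\big[\widehat\phi\ne\mathbb I\{g>1\}\big].$$
The infimum is over all possibly randomized functions of the infinite history. They may use $W$, $K$, the initial values and all other agents' biases.

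A coin toss shows that $\mathcal R_i\le1/2$.

### B. Consistency and Its Failure

Let $I_i(t)=\sum_{s<t}\mu_i(s)(1-\mu_i(s))$. We use the martingale strong law and the conditional Borel–Cantelli lemma [14, §§12.14–12.15].

**Lemma 1.** *Almost surely on $\mathcal L^c$, we have $I_i(t)\to\infty$ for every $i$. If memory is long, then $\mathbb P[\mathcal L]=0$.*

*Proof.* The initial values give $\min(\mu_i(t),1-\mu_i(t))\ge\kappa K(t)/\Sigma(t)$. If memory is long, this has infinite sum by the Abel–Dini theorem. Hence $I_i(t)\to\infty$, and by (3) and Borel–Cantelli every agent declares both opinions infinitely often.

Now let $K$ be summable, and suppose that $I_i$ stays bounded. For all large $t$ we have $\min(\mu_i(t),1-\mu_i(t))<w_*K(2)$, so all declarations of the neighbors of $i$ at times $t-1$ and $t$ agree. These neighbors therefore eventually declare one fixed opinion $a$.

If an agent $j$ eventually declares only $a$, then $\sum_t|\mu_j(t)-a|<\infty$ by (3) and Borel–Cantelli. This forces each neighbor of $j$ to eventually declare only $a$ as well. By irreducibility, $\mathcal L_a$ occurs. ∎

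**Lemma 2.** *Let $K$ be summable. The event $\mathcal L$ consists of countably many histories. For each such history $\omega$, the function $g\mapsto\mathbb P^{i,g}[\{\omega\}]$ is continuous on $[1/B,B]$, and is either identically zero or everywhere positive.*

*Proof.* Countability is clear. If only $a$ is declared after time $T$, then $|\mu_j(t)-a|\le TK(t+1-T)/K(1)$ for $t\ge T$, which is summable. By (3), the infinite product defining $\mathbb P^{i,g}[\{\omega\}]$ converges absolutely and uniformly in $g$. Whether one of its factors vanishes does not depend on $g$. ∎

**Theorem 1.** *For every memory kernel and network, almost surely on $\mathcal L^c$, we have $\widehat\gamma_i(t)\to\gamma_i$ for all $i$, and $\widehat\phi_i(t)\to\phi_i$ whenever $\gamma_i\ne1$. Moreover,*
$$\tfrac12\,\mathbb P^{i,1}[\mathcal L]\le\mathcal R_i\le\sup_{g\in[1/B,B]}\mathbb P^{i,g}[\mathcal L].\tag{4}$$

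*Proof.* For consistency we follow the idea of [2], comparing a drift with a quadratic variation. The martingale $\Theta_i(\gamma_i,t)$ has predictable quadratic variation at most $BI_i(t)$, so it is $o(I_i(t))$ when $I_i(t)\to\infty$. Also,
$$f(\mu,\gamma_i)-f(\mu,g)=\frac{(\gamma_i-g)\mu(1-\mu)}{(\gamma_i\mu+1-\mu)(g\mu+1-\mu)}.$$
By Lemma 1, almost surely on $\mathcal L^c$, the quantity $\Theta_i(g,t)$ eventually has the sign of $\gamma_i-g$, for each rational $g\ne\gamma_i$. It is continuous and strictly decreasing in $g$ once $I_i(t)>0$. Both limits follow, and so does the upper bound in (4).

For any estimator, the errors under $g$ and $1/g$ add up to at least
$$\sum_{\omega\in\mathcal L}\min\big(\mathbb P^{i,g}[\{\omega\}],\mathbb P^{i,1/g}[\{\omega\}]\big).$$
For summable $K$, let $g\downarrow1$ and apply Lemma 2 and Fatou's lemma to get the lower bound. For long memory the lower bound is $0$. ∎

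## IV. Lock-In under Short Memory

We show that the network makes repeated attempts at unanimity, and that one of them eventually escapes the influence of the past. Regeneration at cut times is a classical device for chains with long memory [15], and the series below is of the type in Shepp's covering criterion [16].

**Theorem 2.** *Let $K$ be summable. Then $\mathbb P[\mathcal L]>0$ on every network. Moreover, $\mathbb P[\mathcal L]=1$ whenever*
$$\sum_{t\ge1}e^{-4nB\,m_K(t)}=\infty.\tag{5}$$
*In particular, $\mathbb P[\mathcal L]=1$ on every network if memory is short.*

*Proof.* For each agent $i$, fix a chain $1=j_0,j_1,\dots,j_r=i$ with $n\le r\le2n$, in which $j_{k-1}$ is a neighbor of $j_k$. To find one, move from $i$ to a neighbor $n$ times and then take a shortest route to agent $1$. Fix also times $0=t_0<\dots<t_r=2n$ whose gaps are $1$ or $2$.

A *trial* starting at time $T$ has target $a=\psi_{1,T}$. It requires that $\psi_{j_k,T+t_k}=a$ along every chain, and that everyone declare $a$ from time $T+2n$ on. It fails at the first time a requirement is violated, and the next trial starts at that time. The first trial starts at time $2n$. If some trial never fails, then $\mathcal L$ occurs.

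Choose $\ell_0$ with $\Sigma(\ell_0)\ge1/2$, and put $\ell_1=2n+\ell_0$. Suppose the trial started at $T$ has not failed before time $t$. Each agent required to declare $a$ at time $t$ has heard $a$ in the last two steps. So the trial passes time $t$ with conditional probability at least $p_0=(w_*K(2)/B)^n$.

If $t-T>\ell_1$, more is true. The unanimous declarations since time $T+2n$ have total kernel weight at least $1/2$. Since $T\ge2n$ and $K$ is nonincreasing, the earlier ones have weight at most $2\sum_{s=1}^TK(t-s-2n)$. Each agent's odds against declaring $a$ are therefore at most $4B\sum_{s=1}^TK(t-s-2n)$.

Using $1/(1+x)\ge e^{-x}$, in both cases the trial passes time $t$ with conditional probability at least
$$\exp\Big(-\sum_{s=1}^TJ(t-s)\Big),\qquad J(u)=\begin{cases}\log(1/p_0),&u\le\ell_1,\\4nB\,K(u-2n),&u>\ell_1.\end{cases}\tag{6}$$

Join each pair of times $1\le s<t$ by an edge, independently, with probability $1-e^{-J(t-s)}$. Then (6) is the probability that no edge joins $[1,T]$ to $t$. By induction on $t$, we can couple the edges with the declarations so that a trial started at $T$ fails at $t$ only if such an edge exists.

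Call $T'$ a *cut time* if no edge joins $[1,T']$ to $(T',\infty)$. If $T'\ge2n$ is a cut time, the last trial started at or before $T'$ never fails. For $0=T_0<T_1<\dots<T_r$, the probability that $T_1,\dots,T_r$ are all cut times is $\prod_ke^{-m_J(T_k-T_{k-1})}$. In particular, $\mathbb P[\mathcal L]>0$.

The product formula also shows that the cut times form a renewal process. There are almost surely infinitely many of them if $\sum_te^{-m_J(t)}=\infty$ [17, Ch. XIII]. This follows from (5), because $m_J(t)-4nB\,m_K(t)$ is bounded above.

Finally, the terms in (5) are nonincreasing. If their sum is finite, then $te^{-4nB\,m_K(t)}\to0$, so $\liminf m_K(t)/\log t\ge1/(4nB)$ and memory is not short. ∎

## V. Survival of Oriented Percolation

Let $J$ be nonnegative, nonincreasing and summable. For integers $s<t$, open the edge $s\to t$ independently with probability $1-e^{-J(t-s)}$. Let $\mathcal C$ be the set of sites reachable from $0$, including $0$. In this section we show that $\mathcal C$ is infinite with probability at least $1/2$ under the standing assumption
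$$m_J(t)\ge C_*\log(t+1)\quad\text{for all }t\ge1,\qquad C_*=2\cdot10^5.\tag{7}$$

We add sources at rate $h$ and show that they reach half of all sites, however small $h$ is. The proof divides $h$ by $8$ at each step. Time reversal first shows that the rarer sources still reach a small positive density of sites. Long edges leaving these sites then act as additional sources, and restore the density to $1/2$. Sources (a ghost field) and time reversal are standard tools [18], [19].

### A. Preliminaries

In the *$(\Lambda,h)$-process*, only edges of length at most $\Lambda$ are kept, and each site $t\ge1$ is independently a source with probability $1-e^{-h}$. Let $X_t$ indicate that $t$ is a source or is reachable from one, so that $X_t=0$ for $t\le0$. Then
$$\mathbb P[X_t=0\mid X_1,\dots,X_{t-1}]=\exp\Big(-h-\sum_{u\le\Lambda}J(u)X_{t-u}\Big).\tag{8}$$
Define
$$M_t=\sum_{s\le t}X_s,\qquad Z_t=2M_t-t,\qquad D=-\inf_{t\ge0}Z_t.$$
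We use two facts about this process.

*Comparison.* Suppose an adapted binary sequence satisfies (8) with "$\le$" in place of "$=$" between stopping times $\sigma$ and $\tau$. Then on $(\sigma,\tau]$ it dominates a shifted $(\Lambda,h)$-process that is independent of the past at $\sigma$. To see this, generate both from the same uniform variables, and note that the right side of (8) is decreasing in each $X_s$.

*Time reversal.* For $h,h'>0$,
$$\mathbb E_{\Lambda,h}\big[e^{-h'M_T}\big]=\mathbb E_{\Lambda,h'}\big[e^{-hM_T}\big].\tag{9}$$
Indeed, mark sites as sinks with probability $1-e^{-h'}$. The left side is the probability that no source reaches a sink in $[1,T]$, and reflecting the interval exchanges sources and sinks.

For $k\in\mathbb Z$, define
$$h_k=8^{-k},\qquad L_k=\#\{u\ge1:\bar J(u)>64h_k\},\qquad\chi_k=h_kL_k,\qquad F_k=\sum_{j\le k}\chi_j.$$
The $L_k$ are finite and nondecreasing, and they vanish for very negative $k$. Put $\omega_k=0$ for $k\le0$, and
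$$\omega_{k+1}=\omega_k/4+2+\chi_{k-1}/256\qquad(k\ge0).$$

**Lemma 3.** *For $k\ge0$, we have $F_{k-2}\ge192(k+1)$ and $\sum_{j\le k}\omega_j\le3k+F_{k-2}/192$.*

*Proof.* Since $64h_{k-2}\cdot8^k=4096$,
$$m_J(8^k)-4096\le\sum_u\big(\bar J(u)-64h_{k-2}\big)_+\le\sum_{j\le k-2}64(h_{j-1}-h_j)L_j=448F_{k-2}.$$
By (7), $m_J(8^k)\ge C_*(k+1)\log2$, which gives the first claim. Summing the recursion gives $\frac34\sum_{j\le k}\omega_j\le2k+F_{k-2}/256$, which gives the second. ∎

### B. Induction on the Source Rate

**Proposition 1.** *For every $k\in\mathbb Z$, the $(L_{k-2},h_k)$-process satisfies*
$$\mathbb P[D\ge q]\le\exp(\omega_k-h_kq/8)\qquad\text{for all }q\in\mathbb R.\tag{10}$$

*Proof.* If $k\le0$, then $h_k\ge1$, and $Z$ steps down with conditional probability at most $e^{-h_k}$. The gambler's ruin bound gives $\mathbb P[D\ge q]\le(e^{h_k}-1)^{-q}\le e^{-h_kq/2}$ for $q\ge0$.

Let $k\ge0$, and assume (10) for all indices up to $k$. Write $h=h_{k+1}$, $\zeta=h/8$ and $q_*=L_{k-2}$. Lemma 3 gives $q_*\ge1$. Let $X$ be the $(L_{k-1},h)$-process, and define its *deficit* by
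$$Q_0=L_{k-1},\qquad Q_t=\max(0,\,Q_{t-1}+1-32X_t).$$
Summing this recursion, and using the value of $Q_0$ when $\ell>t$, gives
$$\sum_{t-\ell<s\le t}X_s\ge\frac{\ell-Q_t}{32}\qquad\text{for }0\le\ell\le L_{k-1}.\tag{11}$$

*Step 1: the deficit is cleared quickly.* In the $(L_{k-2},h_k)$-process, (10) says that $hD$ is stochastically at most $\omega_k$ plus a standard exponential variable. So $\mathbb E[e^{hD/2}]\le2e^{\omega_k/2}$. Since $M_T\ge(T-D)/2$ and $h_k=8h$, (9) yields
$$\mathbb E_{L_{k-2},h}\big[e^{-8hM_T}\big]=\mathbb E_{L_{k-2},h_k}\big[e^{-hM_T}\big]\le2e^{\omega_k/2-hT/2}.$$

Let $\sigma$ be a stopping time for $X$ with $Q_\sigma\le y$, and let $\rho\ge0$ be the time from $\sigma$ until $Q$ is $0$. If $\rho>T$, then $X$ has fewer than $(T+y)/32$ ones in $(\sigma,\sigma+T]$. By comparison and Markov's inequality, this has conditional probability at most $2e^{\omega_k/2-h(T-y)/4}$.

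Thus $h(\rho-y-1)/4$ is stochastically at most $\log2+\omega_k/2$ plus a standard exponential variable. As $\zeta\le1/64$,
$$\mathbb E\big[e^{\zeta\rho}\mid X_1,\dots,X_\sigma\big]\le2\sqrt2\,e^{\omega_k/4+\zeta(y+1)}\le3e^{\omega_k/4+\zeta y}.\tag{12}$$

*Step 2: from zero deficit, a deep fall is unlikely.* A *move* starts at a stopping time $\sigma$ with $Q_\sigma=0$. Its *depth* at time $t$ is $Z_\sigma-Z_t$. It succeeds when the depth reaches $-1$ and fails when the depth reaches $q_*$. Almost surely one of these happens. By induction on $t$, the deficit is at most the depth as long as the move has not succeeded, and it is $0$ at the moment of success.

For $j\le k-2$ with $L_j-32L_{j-2}>L_{j-1}$, *stage $j$* of the move runs from the first visit to depth $L_{j-1}$ until the first visit to depth $L_j-32L_{j-2}$. The stages are disjoint in time, and a failed move completes all of them.

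At each step $t$ of stage $j$ we have $Q_{t-1}\le L_j-32L_{j-2}-1$. By (11), for all $\ell\le L_{k-1}$,
$$\sum_{L_{j-2}<u\le\ell}X_{t-u}\ge\frac{(\ell-L_j+1)_+}{32}.$$
Since $J$ is nonincreasing, summation by parts gives
$$\sum_{L_{j-2}<u\le L_{k-1}}J(u)X_{t-u}\ge\frac{\bar J(L_j)-\bar J(L_{k-1}+1)}{32}\ge2(h_j-h_{k-1})\ge h_j.$$
Hence, during stage $j$, the process $X$ dominates a fresh $(L_{j-2},h_j)$-process. By (10), the conditional probability of completing the stage is at most
$$\exp\Big(\omega_j-\tfrac18h_j(L_j-L_{j-1}-32L_{j-2})\Big)=\exp\Big(\omega_j-\tfrac18\big(\chi_j-\tfrac18\chi_{j-1}-\tfrac12\chi_{j-2}\big)\Big).$$
For indices $j$ that have no stage, this expression is at least $1$. Multiplying over all $j\le k-2$, a move fails with conditional probability at most
$$\eta=\exp\Big(\sum_{j\le k-2}\omega_j-\tfrac3{64}F_{k-2}\Big).$$

*Step 3: combining the estimates.* Wait until the first time $\rho_0$ at which $Q=0$, and then divide time into rounds. A round consists of a move, followed in case of failure by the wait $\rho$ until $Q=0$ again. Give the round the score $1$ if the move succeeds, and $-q_*-\rho$ if it fails. The score is a lower bound for the change in $Z$.

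By (12) with $y=q_*$, conditionally on the past,
$$\mathbb E\big[e^{-\zeta\cdot\mathrm{score}}\big]\le e^{-\zeta}+3\eta\,e^{\omega_k/4+2\zeta q_*}.$$
Here $2\zeta q_*=\chi_{k-2}/2048$. Since $\frac3{64}-\frac1{192}-\frac1{2048}>\frac1{32}$, Lemma 3 bounds the last term by
$$3e^{3k-F_{k-2}/32}\le3e^{-3k-6}\le\zeta/2.$$
So the expectation is at most $1$.

Let $\tilde Z_r$ be $-\rho_0$ plus the first $r$ scores. Then $e^{-\zeta\tilde Z_r}$ is a supermartingale, and $D\le q_*-\inf_r\tilde Z_r$. The maximal inequality, together with (12) for $\rho_0$ and $y=L_{k-1}$, gives
$$\mathbb P[D\ge q]\le3e^{\omega_k/4+\zeta L_{k-1}}e^{-\zeta(q-q_*)}\le e^{\omega_{k+1}-\zeta q}.$$
The last step uses $\zeta(L_{k-1}+q_*)\le\chi_{k-1}/256$. This is (10) for $k+1$. ∎

### C. Removing the Sources

**Theorem 3.** *Let $J$ be nonnegative, nonincreasing and summable, and let $r$ be a positive integer. If $m_J(t)\ge rC_*\log(t+1)$ for all $t\ge1$, then $\mathbb P[|\mathcal C|<\infty]\le2^{-r}$.*

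*Proof.* The graph is a union of $r$ independent graphs with kernel $J/r$, so it suffices to treat $r=1$.

In the $(L_{k-2},h_k)$-process, $\mathbb E[M_T]\ge(T-\mathbb E[D])/2$, and $\mathbb E[D]<\infty$ by Proposition 1. The set of sites from which $t$ can be reached is a reflected copy of $\mathcal C$, so $\mathbb E[X_t]\le\mathbb E[1-e^{-h_k|\mathcal C|}]$. Letting $T\to\infty$ gives $\mathbb E[1-e^{-h_k|\mathcal C|}]\ge1/2$. Now let $k\to\infty$. ∎

## VI. Persistence of Dissent under Intermediate Memory

We first turn the spectral condition $\lambda_0>1$ into a group of agents who amplify opinion $1$. We then show that the periods in which this group voices the opinion dominate a percolation cluster.

### A. Strongholds

**Definition 4.** Let $\lambda>1$ and $\theta>0$. A *$(\lambda,\theta)$-stronghold* is a nonempty set $U$ of agents with weights $\pi_j\in[\theta,1]$ such that
$$\sum_{i\in U}\pi_i\gamma_iw_{ij}\ge\lambda\pi_j\qquad\text{for all }j\in U.\tag{13}$$

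The left Perron vector of $\Gamma W$ satisfies (13), but its entries can be very uneven. The next lemma gives a value of $\theta$ that is independent of $n$.

**Lemma 4.** *If the network is $(N,\Delta)$-balanced and $\lambda_0\ge1+\delta$, then it has a $(1+\delta/2,\theta)$-stronghold, where $\theta>0$ depends only on $B$, $\Delta$ and $\delta$.*

*Proof.* Put $\lambda=1+\delta/2$, $R=6B/\delta$ and $\epsilon=e^{-R}/2$. For $x\in[0,1]^n$, let
$$\mathcal Q(x)=\sum_{i,j}a_{ij}x_ix_j-\lambda\sum_i\frac{d_ix_i^2}{\gamma_i}-2\epsilon\sum_id_ix_i.$$
Let $v>0$ satisfy $\Gamma Wv=\lambda_0v$, so that $\sum_{i,j}a_{ij}v_iv_j=\lambda_0\sum_id_iv_i^2/\gamma_i$. For $s>0$, set $x_i^s=(v_i/s)\,\mathbb I\{v_i\le s<e^Rv_i\}$. Then
$$\int_0^\infty s\,\mathcal Q(x^s)\,ds=\sum_{i,j}a_{ij}v_iv_j\Big(R-\Big|\log\frac{v_i}{v_j}\Big|\Big)_+-\lambda R\sum_i\frac{d_iv_i^2}{\gamma_i}-2\epsilon(e^R-1)\sum_id_iv_i^2.$$
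Since $v_iv_j|\log(v_i/v_j)|\le(v_i^2+v_j^2)/2$, this is at least $\big(\frac{R\delta}{2B}-2\big)\sum_id_iv_i^2>0$. So a maximizer $x$ of $\mathcal Q$ is nonzero.

Let $U$ be the support of $x$. For $j\in U$ we have $\partial_j\mathcal Q(x)\ge0$, that is,
$$\sum_ia_{ij}x_i\ge\lambda d_jx_j/\gamma_j+\epsilon d_j.$$
With $\epsilon'=\epsilon/(\lambda B)$, the weights $\pi_j=d_j(x_j+\epsilon')/\gamma_j$ therefore satisfy (13). The ratio of any two of them is at least $\epsilon'/(2\Delta B^2)$, so we may divide by the largest. ∎

### B. Comparison with Percolation

**Proposition 2.** *Let memory be intermediate. Suppose a network has a $(\lambda,\theta)$-stronghold $U$ with $w_{ij}\le1/N$ for all $i,j\in U$, where $N\ge2$. Then*
$$\mathbb P[\mathcal L_0]\le C\exp(-cN/\log^2N),$$
*where $C,c>0$ depend only on $K,B,\kappa,\lambda,\theta$.*

*Proof.* We may assume that $N$ is large. Fix $\epsilon\in(0,1)$ with $(1+\epsilon)^3\le\lambda$. Define $r(u)=\sum_{l\ge0}K(u+l)z^{l+1}$, where $z\in[1/2,1)$ is close enough to $1$ that $r(1)\ge1/(1+\epsilon)$. Then
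$$r(u+1)=\frac{r(u)}z-K(u),\qquad r(u)\le\min\Big(1,\frac{zK(u)}{1-z}\Big).\tag{14}$$
Put
$$Y_t=\sum_{j\in U}\pi_j\psi_{j,t},\qquad S_t=\sum_{s<t}K(t-s)Y_s,\qquad G=\epsilon\kappa\theta K(1)N/B.$$
By (13), $\sum_j\pi_j\ge\theta N/B$. Hence the initial values satisfy $K(1)Y_1\ge G$.

*Step 1: one time step.* If $S_t>0$, define for $i\in U$
$$\nu_i=\min(1,G/S_t)\sum_{j\in U}w_{ij}\sum_{s<t}K(t-s)\psi_{j,s}.$$
Then $\nu_i\le\mu_i(t-1)$ and $\gamma_i\nu_i\le BG/(\theta N)\le\epsilon$. So $f(\mu_i(t-1),\gamma_i)\ge\gamma_i\nu_i/(1+\epsilon)$. By (13),
$$\mathbb E[Y_t\mid\mathcal H_{t-1}]\ge(1+\epsilon)^2\min(S_t,G),$$
which is trivial if $S_t=0$. Conditional independence and the inequality $1-e^{-x}\ge x/(1+x)$ now give
$$\mathbb E\big[e^{-y\,r(1)Y_t}\mid\mathcal H_{t-1}\big]\le e^{-y\min(S_t,G)}\qquad(0\le y\le\epsilon).\tag{15}$$

*Step 2: one block.* Let $\ell=O(\log N)$ be the least positive integer with $z^\ell G\le r(1)\theta/2$. Cut the times $2,3,\dots$ into consecutive blocks of length $\ell$. For a block $(T,T+\ell]$, let
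$$V_t=\sum_{s=1}^tr(t+1-s)Y_{T+s}\qquad(1\le t\le\ell).$$
Call the block *active* if $V_\ell\ge zG$.

By (14), $V_{t+1}=r(1)Y_{T+t+1}+V_t/z-S'$, where $S'=\sum_{s=1}^tK(t+1-s)Y_{T+s}$. We have $S'\le\min(S_{T+t+1},V_t/z)$, so (15) gives
$$\mathbb E\big[e^{-yV_{t+1}}\mid\mathcal H_{T+t}\big]\le e^{-y\min(V_t/z,\,G)}\qquad(0\le y\le\epsilon).\tag{16}$$
Thus $\exp(-\epsilon z^{t-1}V_t)$, stopped when $V$ reaches $zG$, is a supermartingale. If $V$ does not reach $zG$ in the block, its final value is at least $e^{-\epsilon r(1)\theta/2}$.

Now $Y_{T+1}$ is either $0$ or at least $\theta$. Given $\mathcal H_{T+1}$, the probability of not reaching $zG$ is therefore at most $e^{-\epsilon r(1)Y_{T+1}/2}$. Given $\mathcal H_T$, it is at most $e^{-\epsilon s_0/2}$ by (15), where $s_0=\min(S_{T+1},G)$.

Once $V\ge zG$, (16) and Markov's inequality show that each step takes it below $zG$ with probability at most $e^{-\epsilon(1-z)G}$. Put $c_1=\epsilon(1-z)/4$ and $x=e^{-c_1s_0}$. Then $e^{-\epsilon s_0/2}\le x^2$, and $\ell e^{-\epsilon(1-z)G}\le x/2$ for large $N$. Since $(1-x^2)(1-x/2)\ge1-x$,
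$$\mathbb P[\text{the block is not active}\mid\mathcal H_T]\le e^{-c_1\min(S_{T+1},G)}.\tag{17}$$

*Step 3: all blocks.* Let $K'(1)=1$ and $K'(u)=K(u\ell)$ for $u\ge2$. This sequence is nonincreasing, and its sum is at most $2$.

An active block $k$ contributes at least $(1-z)GK'(u)$ to $S$ at the first time of block $k+u$. For $u=1$ this follows from the bound $r(\cdot)\le zK(\cdot)/(1-z)$. For $u\ge2$ it holds because the $Y$'s in the block add up to at least $zG$ and their ages are at most $u\ell$. Since $K(1)Y_1\ge G$, the initial values contribute at least as much as an active block numbered $0$.

These lower bounds add up to at most $G$. So by (17) and the comparison argument of Section V, the set of active blocks dominates $\mathcal C$ for the kernel $J=c_1(1-z)GK'$.

Grouping ages into intervals of length $\ell$ gives
$$m_K(t)\le2\ell+2\ell^2\sum_{u\ge2}\min(u,t)K(u\ell)\le2\ell^2m_{K'}(t).$$
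Memory is intermediate and $m_K\ge1$, so $\inf_tm_K(t)/\log(t+1)>0$. Hence $m_J(t)\ge c(N/\log^2N)\log(t+1)$ for all $t\ge1$. By Theorem 3, there are infinitely many active blocks except with the stated probability. Each one after block $0$ contains a declaration of $1$. ∎

## VII. Lock-In under Consensus

### A. Bounding the Total Amount of Dissent

The function $f(\cdot,g)$ is not concave when $g<1$, so its linearization at $0$ is not an upper bound. We work instead with the odds $O(x)=x/(1-x)$, which are convex and satisfy $O(f(\mu,g))=g\,O(\mu)$.

**Proposition 3.** *Let $K$ be summable and $\delta\in(0,1)$. Suppose that $w_{ij}\le1/N$ for all $i,j$, and that some $v\in[1,H]^n$ satisfies $W\Gamma v\le(1-\delta)v$. Then there is a stopping time $\tau$ such that*
$$\mathbb P[\tau<\infty]\le Cne^{-cN/H}\qquad\text{and}\qquad\mathbb E\sum_{t<\tau}\mu_i(t)\le Cv_i\quad\text{for all }i.$$
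*In particular, $\mathbb P[\mathcal L_0]\ge1-Cne^{-cN/H}$. The constants depend only on $K,\kappa,\delta$, and the same $\tau$ works for all $\Gamma$ satisfying the hypothesis.*

*Proof.* We may assume that $N/H$ is large, since otherwise $\tau=1$ works. Let $\xi_i(t)=\sum_jw_{ij}\psi_{j,t}$, and define $x_i$ by $O(x_i)=v_i/\kappa$. Let $\tau$ be the first time at which $\xi_i(t)>x_i$ for some $i$. Then $\tau>1$, $x_i\ge1/2$, and $1/(1-x_i)\le H':=1+H/\kappa$.

Fix $i$ and $t$, and work on the event $\{t<\tau\}$. Write $\xi=\xi_i(t+1)$, $p=\mathbb E[\xi\mid\mathcal H_t]$ and $x=x_i$. By convexity,
$$O(p)\le\sum_jw_{ij}\gamma_j\,O(\mu_j(t)),\qquad O(\mu_j(t))\le\sum_{s\le t}\frac{K(t+1-s)}{\Sigma(t)}\,O(\xi_j(s)).\tag{18}$$
In particular, $\varrho:=O(p)/O(x)\le1-\delta$.

*Expected odds.* We have
$$O(\xi)\,\mathbb I\{\xi\le x\}\le O(p)+\frac{\xi-p}{(1-p)^2}+H'\frac{(\xi-p)^2}{(1-p)^2}.$$
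For $\xi\le x$, this becomes an identity if $H'$ is replaced by $1/(1-\xi)$. For $\xi>x$, the right side is nonnegative. The conditional variance of $\xi$ is at most $p(1-p)/N$, so the left side has conditional mean at most $(1+H'/N)\,O(p)$.

Define
$$y(t)=\max_i\frac{\mathbb E[O(\xi_i(t))\,\mathbb I\{t<\tau\}]}{v_i}\le\frac1\kappa,\qquad\bar y(t)=\sum_{s\le t}\frac{K(t+1-s)}{\Sigma(t)}\,y(s).$$
By (18), $y(t+1)\le(1-\delta/2)\bar y(t)$. Choose $t_0$ with $(1-\delta/2)/\Sigma(t_0)\le1-\delta/4$. Then, for every $T$,
$$\sum_{t\le T}y(t)\le t_0/\kappa+(1-\delta/4)\sum_{t\le T}y(t).$$
Hence $\sum_ty(t)$ and $\sum_t\bar y(t)$ are bounded by a constant. Since $\mu\le O(\mu)$, this and (18) prove the second claim.

*Exit probability.* Suppose $p>0$, as otherwise $\xi=0$. Because $Nw_{ij}\le1$, two applications of Jensen's inequality give $\mathbb E[e^{sN\xi}\mid\mathcal H_t]\le(1-p+pe^s)^N$. The Chernoff bound with $s=\log(1/\varrho)\ge\delta$ yields
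$$\mathbb P[\xi>x\mid\mathcal H_t]\le e^{-N\Psi(s)},\qquad\Psi(s)=xs+\log(1-x+xe^{-s}).$$
The function $\Psi$ is convex, $\Psi(0)=\Psi'(0)=0$, and $\Psi''\ge x(1-x)/3$ on $[0,1]$. So $\Psi(s)\ge s\delta/(12H')$ for $s\ge\delta$, and
$$\mathbb P[\xi>x\mid\mathcal H_t]\le\varrho^{\delta N/(12H')}\le Ce^{-cN/H}\varrho.$$
By (18), $\mathbb E[\varrho\,\mathbb I\{t<\tau\}]\le\bar y(t)$. Summing over $i$ and $t$ proves the first claim.

On $\{\tau=\infty\}$, every $\sum_t\mu_i(t)$ is almost surely finite. Then $\mathcal L_0$ occurs by (3) and Borel–Cantelli. ∎

### B. Combining Results to Classify Memory Kernels

**Theorem 4.** *Let $K$ be a memory kernel.*

**(a)** *If memory is long, then on every network the estimators $\widehat\gamma_i$ and $\widehat\phi_i$ are almost surely consistent, and $\mathcal R_i=0$ for all $i$.*

**(b)** *If memory is short, then on every network lock-in is almost sure, and $\mathcal R_i=1/2$ for all $i$. The laws $\mathbb P^{i,g}$, for $g\in[1/B,B]$, are mutually absolutely continuous.*

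**(c)** *If memory is intermediate, then for all $\Delta\ge1$ and $\delta\in(0,1)$ there are $C,c>0$, depending only on $K,B,\kappa,\Delta,\delta$, such that the following hold on every $(N,\Delta)$-balanced network.*

1. *If $\min(\lambda_0,\lambda_1)\ge1+\delta$, then the estimators of all agents are simultaneously consistent except with probability $Ce^{-cN/\log^2N}$, and*
$$\mathcal R_i\le Ce^{-cN/\log^2N}\qquad\text{for all }i.$$

2. *If $\min(\lambda_0,\lambda_1)\le1-\delta$, then, with $\varepsilon=Cn\exp(-c\sqrt{N^3/n})$,*
$$\mathbb P[\mathcal L]\ge1-\varepsilon\qquad\text{and}\qquad\mathcal R_i\ge\tfrac12-\varepsilon\quad\text{for all }i.$$
*Moreover, for at least nine tenths of the agents $i$, every $g\in(1,B]$ and every estimator $\widehat\phi$ satisfy*
$$\mathbb P^{i,g}[\widehat\phi=0]+\mathbb P^{i,1/g}[\widehat\phi=1]\ge c-\varepsilon.\tag{19}$$

*Proof.* Part (a) follows from Lemma 1 and Theorem 1. Part (b) follows from Theorem 2, (4) and Lemma 2.

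For (c1), we may assume that $N$ is large. Lemma 4 gives a $(1+\delta/2,\theta)$-stronghold. Changing one bias changes the left side of (13) by at most $B/N$. So the same set is a $(1+\delta/4,\theta)$-stronghold under every $\mathbb P^{i,g}$, and Proposition 2 bounds $\mathbb P^{i,g}[\mathcal L_0]$. Exchanging the opinions replaces $\Gamma$ by $\Gamma^{-1}$ and gives the same bound for $\mathcal L_1$. Now apply Theorem 1.

For (c2), assume by symmetry that $\lambda_0\le1-\delta$. Conjugating $W\Gamma$ by $\operatorname{diag}(\sqrt{d_i\gamma_i})$ makes it symmetric, so $\|(W\Gamma)^k\|_2\le B\sqrt\Delta\,(1-\delta)^k$. The vector
$$v=\sum_{k\ge0}(1-\delta/2)^{-k}(W\Gamma)^k\mathbf 1$$
therefore satisfies $v\ge\mathbf 1$, $\|v\|_2\le C\sqrt n$ and $W\Gamma v=(1-\delta/2)(v-\mathbf 1)$. Each row of $W$ has Euclidean norm at most $N^{-1/2}$, and $N\le n$. Hence $H:=\max_iv_i\le C\sqrt{n/N}$.

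We may assume that $N/H$ is large, since otherwise the claims hold after enlarging $C$. Changing one bias adds at most $BH/N\le\delta/4$ to each entry of $W\Gamma v$. So Proposition 3, with $\delta/4$ in place of $\delta$, applies under every $\mathbb P^{i,g}$ with the same $\tau$. Together with (4), this proves the bounds on $\mathbb P[\mathcal L]$ and $\mathcal R_i$.

It remains to prove (19). The Kullback–Leibler divergence between Bernoulli laws with means $f(\mu,g)$ and $f(\mu,1/g)$ is at most $C\mu$. By the chain rule and Proposition 3, the two laws of the history stopped at $\tau$ have divergence at most $Cv_i$. By the Bretagnolle–Huber inequality [20, Lemma 2.6], the two errors of any test based on the stopped history add up to at least $\frac12e^{-Cv_i}$.

Apply this to the test $\widehat\phi\,\mathbb I\{\tau=\infty\}$, whose total error exceeds that of $\widehat\phi$ by at most $\varepsilon$. Finally, since $\|v\|_2\le C\sqrt n$, nine tenths of the $v_i$ are bounded by a constant. ∎

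If $N\ge n^{\beta}$ for some $\beta>1/3$, both error terms in (c) tend to $0$. If the entries of the relevant Perron vector have bounded ratios, that vector can serve as $v$, and $N/\log n\to\infty$ is enough. Inequality (19) shows that under consensus even strongly held beliefs of known strength cannot be recovered reliably.

**Remark.** In the setting of [1], the network is complete with self-loops. A fraction $\Phi$ of the agents have bias $\gamma>1$, and the others have bias $1/\gamma$. Then $\lambda_0=\Phi\gamma+(1-\Phi)/\gamma$ and $\lambda_1=\Phi/\gamma+(1-\Phi)\gamma$. Under intermediate memory, as $n\to\infty$, the error $\mathcal R_i$ tends to $0$ if
$$\frac1{1+\gamma}<\Phi<\frac\gamma{1+\gamma},$$
and to $1/2$ if $\Phi$ lies outside the closure of this interval.

## VIII. Conclusion

We have shown that social pressure hides beliefs permanently only by ending dissent altogether, and we have classified memory kernels by whether this happens. Long memory prevents it on every network, and short memory guarantees it on every network. For every kernel in between, the spectral condition for consensus decides the outcome on balanced networks of sufficiently large degree.

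### A. Limitations and Future Work

Theorem 4(c) does not cover the boundary case $\min(\lambda_0,\lambda_1)=1$. We do not know whether its second part holds on all sparse networks of large degree. Our estimators require knowledge of $W$ and $K$, and all agents share one kernel.

The value $1/2$ in Theorem 4(b) is approached by weakly biased agents. For a fixed bias strength, that part rules out almost sure recovery, but the error may be small if lock-in comes late. The time to lock-in, and the information gathered before it, remain to be determined.

Finally, when $K(u)\sim b/u^2$, Theorem 2 shows that networks with fewer than $1/(4Bb)$ agents almost surely lock in. By Theorem 4(c), balanced networks of large degree that are away from consensus usually do not. It would be interesting to find the exact size at which a group becomes able to sustain dissent.
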